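# A Convex Guidance Algorithm with Feasibility and Cost Guarantees for Rest-to-Rest Formation Reconfiguration

Claude

*Autonomous unpublished manuscript*

Separating planes turn collision-free formation reconfiguration into a convex program, but a poor choice of planes makes that program infeasible or expensive. This paper gives a choice with global guarantees. We consider $N$ labeled spacecraft moving from rest to rest in deep space. Their initial and final spacings are at least $1+\delta$ times the collision avoidance distance, for a fixed $\delta>0$. The planes are computed in polynomial time and define one convex program with $O(\log N)$ time steps. Once the thrust bound is multiplied by a constant $K_\delta$, this program is feasible whenever the nonconvex problem is, and its cost is at most $K_\delta$ times the global optimum. The cost is a norm that can measure fuel, energy or peak thrust. The constant depends only on $\delta$ and tends to one as $\delta\to\infty$. We also prove that, in the worst case, piecewise constant controls need on the order of $\log N$ steps to reach any constant factor. A constant-factor guarantee extends to low Earth orbit for transfers within a family of thrust-free formations, with a constant that also depends on the family and the maneuver time.

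## I. Introduction

A reconfiguration maneuver takes each spacecraft of a formation to its assigned position with bounded thrust, while every pair stays at least a distance $R$ apart. The last requirement makes the problem nonconvex. Açıkmeşe, Scharf, Murray and Hadaegh [1] replaced it by one separating plane for each pair and time step, which gives a second-order cone program (SOCP). They proved two guarantees. Their Lemma 1 shows that a feasible point of the SOCP is safe between samples. Their Lemma 2 gives a condition under which the planes at a single time step are consistent. The planes are chosen heuristically, and neither the feasibility of the whole SOCP nor its distance from the nonconvex optimum is established.

Other methods provide different guarantees. Mixed-integer formulations [2] search globally, at a worst-case exponential cost. Sequential convex programming [3, 4] is a local method. Park et al. [5] derive the planes from a discrete plan and guarantee feasibility after rescaling time. Li, Zhang and Zardini [6] convert any valid lattice plan into feasible double-integrator trajectories. These are feasibility guarantees rather than bounds on fuel or energy. Kamm, Terpin and D'Andrea characterize the minimum-energy rest-to-rest motion of two vehicles [7]. They also give a fast fleet planner based on stationarity conditions, which may terminate without a solution [8].

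Approximation factors independent of $N$ are known for kinematic models. Demaine et al. [9], and then Chinta, Han and Yu [10], obtained them for the maneuver time of sufficiently separated labeled disks with bounded speed. Agarwal et al. [11] obtained one for total path length. These models allow instantaneous changes of velocity, so they do not bound thrust, fuel or energy. For interchangeable vehicles, collisions can be removed through the assignment of targets [12], a freedom that labeled spacecraft lack. We know of no earlier polynomial-time algorithm with a factor independent of $N$ for the fuel or energy of labeled vehicles with bounded acceleration.

This paper makes three contributions. All concern rest-to-rest maneuvers in deep space whose boundary spacings are at least $(1+\delta)R$.

1. For every fixed $\delta>0$, the consistency result of [1] is strengthened to a guarantee on the entire maneuver. We construct planes for which the convex program is feasible with thrust and cost within a factor $K_\delta$ of the nonconvex problem. It needs only $O(\log N)$ equal time steps (Theorem 1).
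2. The factor satisfies $K_\delta\le 1+C\delta^{-1/18}$ for $\delta\ge1$. Thus the loss from convexification vanishes for widely spaced formations, uniformly in $N$ and in the distances traveled (Theorem 1).
3. The order $\log N$ cannot be reduced in the worst case by any choice of planes, or by any other method with piecewise constant controls on a common time grid (Theorem 2).

The constants are large, and the results are worst-case guarantees rather than numerical claims.

Several ingredients are borrowed. The inter-sample constraint is the Bernstein condition used in [5]. Sorting by order-preserving moves of geometrically decreasing length under an acceleration limit was used for atom arrays by Xu et al. [13]. The packing step is the concentration routine of parallel computing [14]. Lemma 3 adapts the shifted dyadic grids and the Calderón–Zygmund stopping argument of harmonic analysis. The lower bound uses the counting method of Kleitman and Winston [15].

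Section II formulates and discretizes the problem. Section III constructs the planes and proves the main theorem. Section IV gives the lower bound and the extension to low Earth orbit (LEO), and Section V concludes.

For $x\in\mathbb R^3$, $\|x\|$ is the Euclidean norm and $|x|_\infty$ is the maximum norm. For $w\in\mathbb R^N$, $\|w\|_p$ is the $p$-norm. A *configuration* is a list $x=(x_1,\dots,x_N)$ of points of $\mathbb R^3$, and $x_{ij}=x_j-x_i$. It is *$S$-separated* if $\|x_{ij}\|\ge S$ for all $i\ne j$. The vector with entries $\|y_i-x_i\|$ is written $d(x,y)$. The letters $C$ and $c$ denote positive absolute constants, and $C_\delta$ denotes a constant depending only on $\delta$. Their values may change between occurrences.

## II. Trajectory Planning for Formation Reconfiguration

### A. The Optimal Control Problem

There are $N\ge2$ point-mass spacecraft with dynamics and boundary conditions

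$$\dot r_i=v_i,\qquad \dot v_i=u_i,\tag{1}$$

$$r_i(0)=a_i,\qquad r_i(T)=b_i,\qquad v_i(0)=v_i(T)=0.\tag{2}$$

The thrust and collision avoidance constraints on $[0,T]$ are

$$\|u_i(t)\|\le U,\tag{3}$$

$$\|r_{ij}(t)\|\ge R,\qquad i<j.\tag{4}$$

We assume that $a$ and $b$ are $(1+\delta)R$-separated, and we write $d=d(a,b)$. For $l,p\in[1,\infty]$, the cost is

$$J(u)=\big\|\big(\|u_1\|_{L^l},\dots,\|u_N\|_{L^l}\big)\big\|_p .\tag{5}$$

The choices $l=1,2,\infty$ measure fuel, the square root of energy, and peak thrust. Each cost in [1] is $J$, $J^2$ or $J^4$ for suitable $l$ and $p$. Approximation factors for those costs are the corresponding powers of ours.

**Problem 1** *Minimize $J(u)$ subject to (1)–(4).*

This is the deep-space problem of [1] with prescribed rest states, common values of $U$ and $R$, and no additional polyhedral state constraints. Let $J_1(U)$ be its infimum, and let $J_0(U)\le J_1(U)$ be the infimum when (4) is dropped.

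Rescaling time multiplies all controls by one factor and all costs by another, so we may take $T=1$ in proofs. Then $b_i-a_i=\int_0^1(\frac12-t)u_i\,dt$, which gives $2d_i\le\|u_i\|_{L^1}\le\|u_i\|_{L^l}$. Every control satisfying (1)–(3) therefore obeys

$$2\|d\|_p\le J(u),\qquad 2\|d\|_\infty\le U.\tag{6}$$

### B. The Discretized Problem

Divide $[0,T]$ into $n$ steps of length $\Delta t$, and hold the controls constant on each step. The *control points* of a trajectory $r$ with velocity $v$ on step $k$ are

$$r[k],\qquad r[k]+\tfrac12\Delta t\,v[k],\qquad r[k+1].$$

Given unit vectors $c_{ij}[k]$, we require

$$c_{ij}[k]^Tz\ge R\quad\text{for each control point $z$ of $r_{ij}$ on step $k$}.\tag{7}$$

If a compact convex set $Z$ does not contain the origin, let $c(Z)$ be the unit vector toward its point of least norm. The following facts are standard.

**Lemma 1**

*(i) Constraint (7) implies (4) for that pair throughout the step.*

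*(ii) If the control points of $r_{ij}$ lie in a compact convex set $Z$ at distance at least $R$ from the origin, then (7) holds with $c_{ij}[k]=c(Z)$.*

*(iii) If a trajectory runs along a segment without reversing, its control points lie on that segment.* ◇

**Proof:** At the fraction $s$ of the step, the position is the combination of the control points with weights $(1-s)^2$, $2s(1-s)$ and $s^2$. This gives (i). If $z_0$ is the point of least norm in $Z$, then $z_0^Tz\ge\|z_0\|^2$ on $Z$, which gives (ii). The middle control point also equals $r[k+1]-\frac12\Delta t\,v[k+1]$. In case (iii) it therefore lies between the other two. ■

**Problem 2** *Minimize $J(u)$ over controls that are constant on each step, subject to (1)–(3) and to (7) for all $i<j$ and all $k$.*

Let $J_2(U)$ be the optimal value. Problem 2 is convex, and it is an SOCP for all the costs in [1]. By Lemma 1, its feasible controls are feasible for Problem 1.

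**Remark 1** The deep-space condition in [1] uses the point $r[k]-\frac12\Delta t^2u[k]$ instead of the middle control point. The middle control point is the average of that point and $r[k+1]$. Hence (7) admits every trajectory admitted in [1], with the same number of inequalities. ◇

## III. Convex Reconfiguration Algorithm with Guarantees

The planes are obtained from a sequence of straight-line motions. We first solve a routing problem on the integer lattice, and then transfer the solution to an arbitrary formation with positive $\delta$. For large $\delta$, this construction is used only for short adjustments before and after one long motion.

### A. Plans and Their Loads

A *move* takes a configuration $x$ to a configuration $y$ in such a way that $(1-s)x+sy$ is $R$-separated for all $s\in[0,1]$. A *plan* is a sequence of moves.

A sequence of configurations $x^0,\dots,x^m$ has *load* $w\in\mathbb R^N_+$ if there are $\tau_k>0$ with $\sum_k\tau_k\le1$ and

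$$\|x_i^k-x_i^{k-1}\|\le w_i\tau_k^2\qquad\text{for all }i,k.\tag{8}$$

The path of spacecraft $i$ then has length at most $w_i$. Concatenating $k$ sequences with loads $w^1,\dots,w^k$ gives a sequence with load $k^2(w^1+\dots+w^k)$.

**Lemma 2** *Suppose a plan from $a$ to $b$ has $m$ moves and load $w$, and let $n\ge4m$. The plan determines planes and a piecewise constant control satisfying (1), (2), (7) and $\|u_i(t)\|\le16w_i/T^2$.* ◇

**Proof:** Give move $k$ exactly $2\lceil n\tau_k/4\rceil$ steps. This uses at most $n/2+2m\le n$ steps, and the move lasts at least $\tau_kT/2$. Each spacecraft accelerates uniformly along its segment during the first half of the move and brakes uniformly during the second. By (8), its acceleration is at most $4w_i\tau_k^2/(\tau_kT/2)^2=16w_i/T^2$.

Each $r_{ij}$ runs without reversing along $Z=[x^{k-1}_{ij},x^k_{ij}]$, so Lemma 1 applies with $c(Z)$. On unused steps the formation rests at $b$, and we take $Z=\{b_{ij}\}$. ■

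### B. Routing on a Lattice

A *dyadic cube* is a set $Q=2^k(z+[0,1)^3)$ with $z\in\mathbb Z^3$ and an integer $k\ge0$. Its side is $h(Q)$ and its volume is $|Q|$. Two dyadic cubes are either nested or disjoint.

Transfers of very different lengths must run at the same time, since treating the length scales one after another would lose a factor growing with their number. The next lemma organizes the transfers by density instead.

**Lemma 3** *Let $\alpha_i\in\mathbb Z^3$ be finitely many distinct points, and let $\beta_i\in\mathbb Z^3\setminus\{\alpha_i\}$. The indices can be divided into eight groups, and each group into jobs, so that the following hold after an integer translation of the coordinates of each group.*

*(a) Each job has a dyadic cube $P$ containing $\alpha_i$ and $\beta_i$ for all its members, and an integer level $\lambda$ with $1\le2^\lambda\le h(P)$.*

*(b) The job has at most $q^3$ members, where $q=4h(P)/2^\lambda$.*

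*(c) Different jobs of the same group and level have disjoint cubes.*

*(d) If $h_i$ is the side of the cube of the job containing $i$, then $\|h\|_p\le C\|d(\alpha,\beta)\|_p$ for all $p\in[1,\infty]$.* ◇

**Proof:** Let $D_i$ be the least power of two with $D_i\ge4|\alpha_i-\beta_i|_\infty$. Choose an integer $\sigma$ with $3\sigma\equiv-1$ modulo $\max_iD_i$. If $e$ is the distance from $\sigma$ to $D_i\mathbb Z$, then $3e\equiv\pm1$ modulo $D_i$. Hence $e\ge(D_i-1)/3\ge D_i/4$.

An interval $(x,x']$ of length at most $D_i/4$ therefore cannot meet both $D_i\mathbb Z$ and $\sigma+D_i\mathbb Z$. So, for one of the eight origins in $\{0,\sigma\}^3$, the points $\alpha_i$ and $\beta_i$ lie in a common dyadic cube of side $D_i$. Group the indices by such an origin, and fix one group.

Define

$$\nu(Q)=\#\{i:\alpha_i\in Q,\ D_i\ge h(Q)\},$$

and call $Q$ *$\lambda$-heavy* if $\nu(Q)\ge8^{-\lambda}|Q|$. A heavy cube has side at most $\max_iD_i$.

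The level of $i$ is the least $\lambda\ge0$ such that $\alpha_i$ lies in a $\lambda$-heavy cube of side at least $D_i$. The cube of side $D_i$ containing $\alpha_i$ shows that $2^\lambda\le D_i$. Let $P$ be the largest $\lambda$-heavy cube containing $\alpha_i$. A job consists of the indices with the same pair $(\lambda,P)$. Properties (a) and (c) follow.

For $\lambda=0$, property (b) holds because the $\alpha_i$ are distinct. Let $\lambda\ge1$, and let $i$ be a member of the job. The unit cube containing $\alpha_i$ is $(\lambda-1)$-heavy. Let $Q$ be the largest $(\lambda-1)$-heavy cube containing $\alpha_i$, and let $\widehat Q$ be its parent. Minimality of $\lambda$ gives $h(Q)<D_i$. Thus $Q\subset P$, and $i$ is counted in

$$\nu(\widehat Q)<8^{1-\lambda}|\widehat Q|=8^{2-\lambda}|Q|.$$

The distinct cubes $Q$ obtained in this way are disjoint. Summing over them bounds the size of the job by $8^{2-\lambda}|P|=q^3$.

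For a fixed $P$, the sum of $8^{2-\lambda}|P|$ over the levels at which $P$ is heavy is at most $64\cdot\frac87\nu(P)\le74\nu(P)$. For finite $p$ it follows that

$$\sum_ih_i^p\le74\sum_P\nu(P)h(P)^p\le74\sum_i\ \sum_{1\le 2^k\le D_i}2^{kp}\le148\sum_iD_i^p .$$

Also $\max_ih_i\le\max_iD_i$. Since $D_i<8\|\alpha_i-\beta_i\|$, property (d) follows. ■

Now consider tokens on the sites of $\mathbb Z^3$. In a *shift*, one coordinate axis is chosen and some tokens change that coordinate. On each line parallel to the axis, the tokens that move must start on distinct sites and keep their strict order. Tokens that do not move are not obstacles, and several tokens may share a site.

The reverse of a shift is a shift. Shifts along the same axis can be performed together if they use different lines or take place in disjoint cubes.

**Lemma 4** *At most $N$ tokens can be taken from distinct sites $\alpha_i$ to distinct sites $\beta_i$ by at most $C\log N$ shifts. No site ever holds more than eight tokens, and the sequence has a load $w$ with $\|w\|_p\le C\|d(\alpha,\beta)\|_p$ for all $p\in[1,\infty]$.* ◇

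**Proof:** A *$q$-grid* is a product of three sets of $q$ integers each, where $q$ is a power of two. Index each factor increasingly by $0,\dots,q-1$. The site with indices $(k_1,k_2,k_3)$ receives the number $k_1+qk_2+q^2k_3$, whose first, second and third digits are $k_1,k_2,k_3$.

*Step 1: Packing.* Suppose tokens on distinct sites of a $q$-grid carry consecutive numbers from $\{0,\dots,q^3-1\}$, in the order of their sites. We show that six shifts bring each token to the site with its number.

On a line parallel to the first axis, the numbers are at most $q$ consecutive integers. Their first digits are distinct and form at most two increasing runs. One shift per run sets the first coordinates.

On a line parallel to the second axis, the numbers now form an increasing progression with difference $q$ and at most $q$ terms. Two shifts set the second coordinates in the same way.

On a line parallel to the third axis, the numbers now agree modulo $q^2$ and increase along the line. One shift, padded with an empty one, finishes the task. No site holds more than two of these tokens at any time.

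Packing followed by a reversed packing takes any set of sites to any other set of equal size in twelve shifts, without regard to labels.

*Step 2: Sorting.* Suppose tokens on distinct sites of a $q$-grid have distinct goals in that grid. Divide the grid repeatedly into octants. Before round $s=0,\dots,\log_2q-1$, the tokens will occupy distinct sites, each in the same $(q/2^s)$-subgrid as its goal.

In round $s$, treat all these subgrids simultaneously. For each of the eight octants in turn, use Step 1 to take the tokens whose goals lie in that octant onto the set of those goals. This restores the invariant for round $s+1$ with 96 shifts. After the last round every token is at its goal. During a round, a site holds at most one waiting token, one finished token and two tokens of the octant being treated.

*Step 3: Short transfers.* Assume that $0<|\alpha_i-\beta_i|_\infty\le N$ for all tokens to be moved. Apply Lemma 3 and treat the groups one after another. By (d), all job cubes have side at most $CN$.

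Within a group, first treat levels $0$, $1$ and $2$ in turn, by sorting on the grids $P\cap\mathbb Z^3$. Jobs of one level run simultaneously by (c).

All jobs with $\lambda\ge3$ are then treated together. For an integer $\mu$, let

$$\Lambda_\mu=\{2^\mu z: z_1,z_2,z_3\text{ are odd integers}\}.\tag{9}$$

Fix a job, with $q$ as in (b). Give its tokens distinct numbers from $\{0,\dots,q^3-1\}$ so that, in each dyadic cube of side $q$, the numbers are consecutive and follow the order of the sites. We define stages $-1,0,\dots,\lambda-3$ of the job.

- At stage $-1$, token $i$ occupies the site with its number in $Q\cap\mathbb Z^3$, where $Q$ is the dyadic cube of side $q$ containing $\alpha_i$.
- At stage $\mu\ge0$, it occupies the site with its number in the $q$-grid $Q\cap\Lambda_\mu$, where $Q$ is the dyadic cube of side $2^{\mu+1}q$ containing $\alpha_i$.

Stage $-1$ is reached by packing. At stage $\lambda-3$, the cube $Q$ equals $P$.

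Six shifts lead from stage $\mu-1$ to stage $\mu$. Update the coordinates one at a time. For each coordinate, shift first the tokens in the lower half of the new cube and then those in the upper half. To see that these are shifts, note that each coordinate, old or new, determines the corresponding digit of the token's number. Tokens of the job on one line thus share two digits and differ in the remaining one. Within one half, both the old and the new coordinate increase with this digit, so order is preserved. No site holds more than two tokens of the job.

Schedule these transitions in rounds $s=\max\lambda-3,\dots,1,0$. In round $s$, the jobs of level $s+3$ first reach stage $-1$ and then stage $0$. Next, all jobs of higher level advance simultaneously, each to its stage $\mu=\lambda-3-s\ge1$. During the updates of the three coordinates, the exponents of two in the two fixed coordinates are, respectively,

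$$(\mu-1,\mu-1),\qquad(\mu,\mu-1),\qquad(\mu,\mu).$$

Different levels therefore use different lines, while jobs of equal level use disjoint cubes. A round takes 18 shifts, and no site holds more than three tokens in transit.

Each job now lies on its grid $P\cap\Lambda_{\lambda-3}$. The same construction applied to the $\beta_i$ defines goals on this grid. Sort all jobs to these goals simultaneously, which is possible because different sets $\Lambda_\mu$ share no axis-parallel line. Then reverse the construction for the $\beta_i$.

There are $O(\log N)$ rounds in total. For each $s$, a bounded number of shifts belong to rounds with index $s$, and each of them moves token $i$ by at most $2^{-s}h_i$. Assigning $\tau=c2^{-s/2}$ to these shifts gives the load $Ch$. Lemma 3(d) bounds its norm.

*Step 4: Long transfers.* Label the tokens by distinct integers $i\in\{1,\dots,N\}$. If $|\alpha_i-\beta_i|_\infty>N$, choose sites $\alpha_i'$ and $\beta_i'$ congruent to $(i,i,i)$ modulo $N$, within maximum-norm distance $N$ of $\alpha_i$ and $\beta_i$.

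Use Step 3 for the short transfers, and again for the transfers $\alpha_i\to\alpha_i'$. Three shifts then perform all transfers $\alpha_i'\to\beta_i'$, because no two of these tokens ever share a line. A last use of Step 3 performs $\beta_i'\to\beta_i$.

In each of these four parts, token $i$ is displaced by at most $C\|\alpha_i-\beta_i\|$, so concatenation gives the load bound. A site holds at most four tokens resting at their own $\alpha_i,\alpha_i',\beta_i'$ or $\beta_i$, and at most four in transit. ■

### C. Formations with Any Positive Clearance

A dense formation need not contain any straight corridor. The next proof opens corridors by a small contraction, applied only near the routes that are used.

**Lemma 5** *If $a$ and $b$ are $(1+\delta)R$-separated, there is a plan from $a$ to $b$ with at most $C_\delta\log N$ moves and a load $w$ satisfying $\|w\|_p\le C_\delta\|d\|_p$ for all $p\in[1,\infty]$.* ◇

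**Proof:** We may assume $R=1$ and $\delta\le1$. Put

$$\epsilon=\delta/8,\qquad M=6/\epsilon,\qquad B=\lceil2(M+1)^3\rceil.$$

For $z\in\mathbb Z^3$, define the *block* $Mz+[0,M)^3$, its *core* $Mz+[3,M-3]^3$, its *site* $Mz$, and its eight *bays* $Mz+\{-1,1\}^3$. A *lane* is an axis-parallel line through a site. By comparing volumes, a block contains at most $B$ points of a $1$-separated configuration.

*Step 1: Three operations.* Suppose for now that every spacecraft is in a core or a bay.

(i) *Shifting.* A shift of the spacecraft in bays takes three moves. The moving spacecraft go to their sites, slide along their lanes, and enter free bays. Those on one lane remain at least $M$ apart because they keep their order, and distinct parallel lanes are at least $M$ apart. Lanes are at least $\sqrt2$ from bays and at least $3$ from cores. The segment from a site to a bay is at least $\sqrt{8/3}$ from the other bays and at least $2$ from cores. A sequence from Lemma 4 with load $w$ thus becomes a plan with load $9Mw$.

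(ii) *Extraction and insertion.* Let a spacecraft be at a point $y$ of a core, in coordinates relative to the site. Translate every other occupant of this core by $(1,0,0)$ if its first coordinate is at least $y_1$, and by $(-1,0,0)$ otherwise. No distance among the occupants decreases, and the others are now at least $1$ from the plane $x_1=y_1$. Move the chosen spacecraft in this plane to $(y_1,0,0)$, then to the site, and then to a bay. Finally, undo the translations.

The translated occupants stay at least $2$ from the boundary of their block and from all bays. While in the plane $x_1=y_1$, the chosen spacecraft is at least $2$ from all bays. It stays in $[-1,M-3]^3$ throughout, so extractions in different blocks can be simultaneous. The reverse operation inserts a spacecraft at any point of a core that is at least $1$ from its occupants.

(iii) *Repacking.* The occupants of a core can be put in any other $1$-separated labeled arrangement in that core. Extract them one at a time and park the $k$th in a bay of the site $M(z+(k,0,0))$. Then bring them back and insert them one at a time. Blocks with equal $z_1$ modulo $B+1$ can be treated together. Any set of blocks is thus repacked in $O(B^2)$ moves, each of length at most $BM$.

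*Step 2: Batches.* Call spacecraft $i$ a *traveler* if $d_i>\epsilon$. The first move of the plan takes all other spacecraft straight to their targets. Separation stays at least $1+\delta-2\epsilon$. Denote the new configuration by $a'$.

Call a block *active* if it contains the initial or final position of a traveler. A spacecraft lies in an active block in $a'$ if and only if it lies in one in $b$. For an active block $z$, let $s_z\le B$ be the larger of its occupancies in $a'$ and $b$.

Form a bipartite multigraph on two copies of the active blocks, with an edge from the initial to the final block of each of their spacecraft. Add edges for fictitious spacecraft until both copies of each $z$ have degree $s_z$. This is possible because the total deficiencies on the two sides are equal. Then add $B-s_z$ idle edges between the two copies of $z$.

By König's theorem, a $B$-regular bipartite multigraph splits into $B$ perfect matchings. In each matching, the real spacecraft that change blocks form a *batch*. They are travelers, with distinct initial blocks and distinct final blocks. Compute a route for each batch by Lemma 4.

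Let $\Gamma$ be the union of these routes, scaled by $M$, and of the segments from $Mz$ to $M(z+(B,0,0))$ for active $z$. If there are no travelers, the plan is already complete.

*Step 3: Contraction.* Let $o(x)$ be the center of the block containing $x$. Define

$$\chi(x)=\min\{1,\max\{0,\,3-\operatorname{dist}_\infty(x,\Gamma)/M\}\},$$

$$\Phi_s(x)=x+s\epsilon\chi(x)\,(o(x)-x),\qquad 0\le s\le1.$$

Each $\Phi_s$ maps every block into itself. With $\vartheta=s\epsilon\chi(x)$,

$$\Phi_s(x)-\Phi_s(y)=\big[(1-\vartheta)(x-y)+\vartheta(o(x)-o(y))\big]+s\epsilon(\chi(x)-\chi(y))(o(y)-y).$$

Every nonzero coordinate of $o(x)-o(y)$ has the sign of the same coordinate of $x-y$. The bracket therefore has norm at least $(1-\epsilon)\|x-y\|$. The last term has norm at most $\epsilon\|x-y\|$, because $\chi$ is $(1/M)$-Lipschitz and $\|o(y)-y\|\le M$. Since

$$(1-2\epsilon)(1+\delta-2\epsilon)=1+\delta/2-3\delta^2/16\ge1,$$

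both $a'\to\Phi_1(a')$ and $\Phi_1(b)\to b$ are moves.

A point with $\chi=1$ is mapped by $\Phi_1$ into a core. This includes every point of an active block. A point with $\chi<1$ ends at maximum-norm distance more than $2M-3$ from $\Gamma$. All motion in the next step stays within maximum-norm distance $M$ of $\Gamma$, so such points cannot interfere.

*Step 4: From $\Phi_1(a')$ to $\Phi_1(b)$.* These configurations agree outside the active blocks. In an active core $z$, one of them supplies a $1$-separated set of $s_z$ points, which we call slots. Repack so that all occupants are in slots.

For each batch in turn, extract its spacecraft, follow the computed shifts, and insert them in vacant slots of their final blocks. A vacant slot always exists. Indeed, counting fictitious spacecraft, block $z$ has $s_z$ occupants before each batch, and it receives a spacecraft from another block exactly when it sends one away. After the last batch, repack to $\Phi_1(b)$.

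*Step 5: The load.* The plan has at most $C_\delta\log N$ moves. For a traveler, the distance between its initial and final sites is at most $d_i+\sqrt3M\le C_\delta d_i$. By Lemma 4, each of the $B$ routes has a load with $p$-norm at most $C_\delta\|d\|_p$. The first move has load $d$.

There remain at most $C_\delta$ moves, each of length at most $C_\delta$. They involve only the set $E$ of spacecraft with $\chi(a_i')>0$. By Lemma 4 with $p=1$, the set $\Gamma$ consists of at most three paths per traveler, of total length at most $C_\delta\sum_{d_i>\epsilon}d_i$. The points $a'_i$ with $i\in E$ are $1$-separated and lie within maximum-norm distance $3M$ of $\Gamma$. For finite $p$, comparing volumes gives

$$\#E\le C_\delta\sum_{d_i>\epsilon}\frac{d_i}{\epsilon}\le C_\delta\sum_i\Big(\frac{d_i}{\epsilon}\Big)^p.$$

The indicator vector of $E$ thus has $p$-norm at most $C_\delta\|d\|_p$. This also holds for $p=\infty$, since a traveler exists. Concatenating the at most $C_\delta$ parts completes the proof. ■

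### D. Widely Spaced Formations

When the spacing is large, a small change of the endpoints makes all straight transfers safe at once.

**Lemma 6** *There is an absolute constant $c_0>0$ with the following property. Let $a$ and $b$ be $S$-separated, and let $\eta\le1/2$ be a power of two. There are configurations $a'$ and $b'$ with*

$$\|d(a,a')+d(b,b')\|_p\le C\eta\|d\|_p\qquad\text{for all }p\in[1,\infty],\tag{10}$$

*such that each pair $i\ne j$ satisfies at least one of the following:*

*(A) $a'_{ij}=b'_{ij}$ and $\|a'_{ij}\|\ge c_0\eta^6S$;*

*(B) the segments $[a_i',b_i']$ and $[a_j',b_j']$ are at distance at least $c_0\eta^6S$.* ◇

**Proof:** Scale so that $S=10$, and put $g=\eta/8$. Call $i$ *long* if $d_i>2$, and *short* otherwise. For the long indices, round $a_i$ and $b_i$ down coordinatewise to $\alpha_i,\beta_i\in\mathbb Z^3$, and apply Lemma 3. The cube of the job of $i$ contains $a_i$ and $b_i$. Since $\|\alpha_i-\beta_i\|\le2d_i$, we have $\|h\|_p\le C\|d\|_p$.

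*Step 1: Long transfers.* Fix a job $(\lambda,P)$ and work in the coordinates of its group. Define the integer $\mu$ by $2^\mu=2^\lambda g$. Divide $P$ into subcubes of side $\eta h(P)=2^{\mu+1}q$. Each contains $q^3$ points of $\Lambda_\mu$. By Lemma 3(b), the members can be given distinct points $\hat a_i\in\Lambda_\mu$, each in the subcube containing $a_i$.

Set $\hat b_i=\hat a_i+\eta h(P)e_i$, where the integer vector $e_i$ has an odd first coordinate and even second and third coordinates. We can choose it so that $\hat b_i\in P$ and $|\hat b_i-b_i|_\infty\le2\eta h(P)$. To do so, use in each coordinate either the subcube index of $b_i$ or an adjacent index inside $P$. Then $|e_i|_\infty\le1/\eta$. The *color* of $i$ consists of its group and the vector $e_i$.

Consider two long indices of the same color, with common vector $e=(e^1,e^2,e^3)$.

- If they belong to the same job, their displacements are equal and their starting points are at least $2g$ apart.
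- If they belong to different jobs of the same level, their segments lie in disjoint cubes, at least $g$ from the boundaries.
- If their levels differ, then $\hat a_i-\hat a_j\in\Lambda_\mu$ for the smaller of the two values of $\mu$. The vector $\xi=(-e^3,0,e^1)$ is orthogonal to both segments, and $\xi^T(\hat a_i-\hat a_j)$ is an odd multiple of $2^\mu$. The segments are at distance at least $g/\|\xi\|\ge g\eta/2$.

*Step 2: Short transfers.* Call a short index *exposed* if $a_i$ is within distance $4$ of one of the segments in Step 1. For such an index, let $\hat a_i$ and $\hat b_i$ be nearest points of $g\mathbb Z^3$ to $a_i$ and $b_i$. Put $e_i=(\hat b_i-\hat a_i)/g$, so that $|e_i|_\infty\le17/\eta$. The exposed indices form a ninth group and are colored in the same way. For the other short indices, set $a_i'=a_i$ and $b_i'=b_i$.

*Step 3: Separating the colors.* All points $\hat a_i$ lie in $g\mathbb Z^3$. There are at most $H=9(35/\eta)^3$ colors. For each pair of colors, choose a nonzero integer vector $\xi$ orthogonal to both of their vectors, with $|\xi|_\infty\le2(17/\eta)^2$. The cross product serves if it is nonzero. Otherwise the two vectors span at most a line, and a smaller choice exists.

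Choose a prime $\Pi$ with $H<\Pi\le2H$. Assign vectors $k_\gamma\in\{0,\dots,\Pi-1\}^3$ to the colors $\gamma$ one at a time, so that

$$\xi^T(k_\gamma-k_{\gamma'})\not\equiv0\pmod\Pi$$

for every pair of colors. This is possible because each earlier color excludes only the fraction $1/\Pi$ of the choices.

Translate all segments $[\hat a_i,\hat b_i]$ of color $\gamma$ by $gk_\gamma/\Pi$, and call the results $[a_i',b_i']$. Distances within a color do not change. If $x$ and $y$ lie on segments of different colors, then $\xi^T(x-y)$ is a nonzero multiple of $g/\Pi$. Hence

$$\|x-y\|\ge\frac{g}{\Pi\|\xi\|}\ge c\eta^6 .$$

Every short segment stays within distance $3$ of its original point $a_i$, so two short segments are at least $4$ apart. An unexposed short segment is at least $4-2-\sqrt3g>1$ from every long one. This proves (A) or (B) for all pairs.

*Step 4: The perturbation.* The endpoints change by at most $C\eta h_i$ for a long index and by at most $C\eta$ for an exposed one. Because $a$ is separated, the number of exposed indices is at most $C\sum_ih_i\le C\sum_ih_i^p$ for finite $p$. Their indicator vector thus has $p$-norm at most $C\|h\|_p$, and the same is clear for $p=\infty$. This proves (10). ■

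### E. The Algorithm and Its Guarantee

Given $\delta$, let $\eta$ be the smallest power of two with $c_0\eta^6(1+\delta)\ge2$, and put $\theta=\eta^{1/3}$. Then $\theta\le C\delta^{-1/18}$. Fix an absolute constant $\delta_0\ge1$ such that $\theta\le1/8$ whenever $\delta\ge\delta_0$.

**Procedure 1**

1. If $\delta<\delta_0$, construct the plan of Lemma 5, return the planes of Lemma 2, and stop.
2. Otherwise, compute $a'$ and $b'$ by Lemma 6 with $S=(1+\delta)R$. Both are $2R$-separated.
3. Reserve the first $\lceil\theta n\rceil$ steps for $a\to a'$. Reserve the last $\lceil\theta n\rceil$ or $\lceil\theta n\rceil+1$ steps for $b'\to b$, leaving an even number $n'$ of steps between them.
4. For these two transfers, use Lemma 5 with $\delta=1$ and take the planes from Lemma 2.
5. On the $n'$ middle steps, set $c_{ij}[k]=c(Z_{ij})$. Here $Z_{ij}=\{a'_{ij}\}$ in case (A). Otherwise, $Z_{ij}=\{y-x:x\in[a_i',b_i'],\ y\in[a_j',b_j']\}$. □

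**Algorithm 1** *Generate the planes by Procedure 1, and solve Problem 2 once with these planes.*

**Theorem 1** *For every $\delta>0$ there are constants $K_\delta\ge1$ and $n_\delta$ with the following property. Let $a$ and $b$ be $(1+\delta)R$-separated, let $n\ge n_\delta\log N$, and use the planes of Procedure 1. If (1)–(3) can be satisfied with thrust bound $U$, then Problem 2 is feasible with thrust bound $K_\delta U$, and*

$$J_2(K_\delta U)\le K_\delta\,J_0(U)\le K_\delta\,J_1(U)\qquad\text{for all }l,p\in[1,\infty].\tag{11}$$

*Moreover,*

$$K_\delta\le1+C\delta^{-1/18}\qquad\text{for }\delta\ge1.\tag{12}$$

*The planes do not depend on $T$, $U$, $l$ or $p$. For fixed $\delta$, the procedure is deterministic and uses a number of arithmetic operations, including floors and roots, polynomial in $N$, $n$ and $\log(2+\|d\|_\infty/R)$.* ◇

**Proof:** Take $T=1$, and let $u$ be any control satisfying (1)–(3). It suffices to construct a piecewise constant control that satisfies (1), (2) and (7), with thrust at most $K_\delta U$ and cost at most $K_\delta J(u)$.

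• $\delta<\delta_0$: For $n_\delta$ large enough, Lemmas 2 and 5 give a control bounded by $16w_i$ for spacecraft $i$. By (6), its cost is at most $16\|w\|_p\le C_\delta J(u)$, and its thrust is at most $16\|w\|_\infty\le C_\delta U$. For $1\le\delta<\delta_0$ the constant is the one for $\delta=1$, so (12) holds in this range when $C$ is large enough.

• $\delta\ge\delta_0$: Take $n_\delta=C/\theta$, with $C$ large enough that $\theta n\ge2$ and Lemma 2 applies to the first and last transfers. Their loads satisfy $\|w\|_p\le C\eta\|d\|_p$ by Lemma 5 and (10). Each lasts between $\theta$ and $2\theta$, so its controls are bounded by $16w_i/\theta^2$. Since $\eta=\theta^3$, inequality (6) shows that these transfers have cost at most $C\theta J(u)$ and thrust at most $C\theta U$.

For the middle transfer, we first construct speed profiles on $[0,1]$ with $n'$ equal steps. The speed $s_i=\|v_i\|$ produced by $u$ vanishes at both ends. It satisfies $|\dot s_i|\le\|u_i\|$ almost everywhere and $\int s_i\ge d_i$.

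Let $\bar s_i$ be its piecewise linear interpolant. The derivative of $\bar s_i$ is the stepwise average of $\dot s_i$, so its $L^l$ norm is at most $\|u_i\|_{L^l}$. On a step with midpoint $t_*$, integration by parts gives $\int(s_i-\bar s_i)=-\int(t-t_*)\dot s_i$. Therefore

$$\int_0^1\bar s_i\,dt\ge d_i-\frac{\|u_i\|_{L^1}}{2n'}.$$

Put $\rho_i=\|a_i-a_i'\|+\|b_i-b_i'\|$. The nonnegative function

$$\bar s_i(t)+4\Big(\rho_i+\frac{\|u_i\|_{L^1}}{2n'}\Big)\min\{t,1-t\}$$

is linear on each step, because $n'$ is even. Its integral is at least $d_i+\rho_i\ge\|b_i'-a_i'\|$. Multiply it by a factor in $[0,1]$ to obtain a profile $\sigma_i$ whose integral equals $\|b_i'-a_i'\|$. Then

$$\|\dot\sigma_i\|_{L^l}\le(1+2/n')\|u_i\|_{L^l}+4\rho_i,\qquad \|\dot\sigma_i\|_{L^\infty}\le(1+2/n')U+4\|\rho\|_\infty.\tag{13}$$

Within each set of spacecraft having the same displacement $b_i'-a_i'$, let all use the profile whose derivative has the least $L^l$ norm. Both bounds in (13) are preserved.

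Fly each spacecraft along $[a_i',b_i']$ with its profile, rescaled in time to the middle interval. That interval has length at least $1-4\theta\ge1/2$, so the control norms grow by a factor of at most $1+C\theta$. In case (A), $r_{ij}$ is constant. In case (B), Lemma 1(iii) puts the control points of each spacecraft on its segment, and hence those of $r_{ij}$ in $Z_{ij}$. Constraint (7) follows from Lemma 1(ii).

We have $n'\ge n/2\ge1/\theta$. By (6), (10), (13) and the triangle inequality, the whole maneuver has cost at most $(1+C\theta)J(u)$ and thrust at most $(1+C\theta)U$. This proves (11) and (12).

Finally, Lemma 3 inspects only cubes containing some $\alpha_i$, over logarithmically many scales. The remaining work consists of sorting, bipartite matching, computing distances to polynomially many segments, and choosing offsets for a number of colors that depends only on $\delta$. This gives the operation count. ■

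**Remark 2** The extra thrust can be exchanged for time. Flying the solution more slowly by the factor $\sqrt{K_\delta}$ restores the bound $U$ and does not raise the cost. In particular, solving Problem 2 with $l=p=\infty$ and no thrust bound, and then rescaling time, approximates the minimum maneuver time within $\sqrt{K_\delta}$.

If $U\ge4K_\delta\|d\|_\infty/T^2$, neither extra thrust nor extra time is needed. Uniform acceleration and braking, together with (6), give $J_0(U/K_\delta)\le2J_1(U)$. Hence $J_2(U)\le2K_\delta J_1(U)$. ◇

**Remark 3** For $\delta=0$, no cost bound is claimed. Dilating a configuration by the factor two is a move, however. Lemmas 2 and 5 therefore still give planes on $O(\log N)$ steps for which Problem 2 is feasible when $UT^2$ is large enough. ◇

## IV. Number of Time Steps and Formations in LEO

### A. Logarithmically Many Steps Are Necessary

The following bound does not assume separating planes or a thrust limit.

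**Theorem 2** *For every $N\ge2$, $\delta>0$ and $K\ge1$, there are $(1+\delta)R$-separated configurations $a$ and $b$ with the following property. Suppose a control is constant on each of $n$ time intervals, common to all spacecraft but of arbitrary lengths. If it satisfies (1), (2), (4) and $J(u)\le KT^{1/l-2}\|d\|_p$ for some $l,p\in[1,\infty]$, then*

$$n\ge\frac{c\log N}{\log\big(2K(1+\delta)\big)}.$$

◇

**Proof:** Take $R=T=1$ and $S=1+\delta$. Let $a$ consist of $N$ points of the grid $S\{1,\dots,\lceil N^{1/3}\rceil\}^3$, and let $b$ be a permutation of $a$. We count the permutations that can be performed with $n$ steps within the cost bound.

*Step 1: Encoding a maneuver.* Every $d_i$ is at most $CSN^{1/3}$. By Markov's inequality, some $m=\lceil N/2\rceil$ spacecraft satisfy $\|u_i\|_{L^1}\le CKSN^{1/3}$. They remain in a fixed cube of side $CKSN^{1/3}$. Enlarge this cube by one in each direction, and cover it by $Y$ disjoint cubic cells of side $1/4$, where $N\le Y\le C(KS)^3N$.

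Parametrize each step by $s\in[0,1]$. A trajectory on this step is a quadratic curve with nine scalar coefficients. Round them to $\frac1{20}\mathbb Z$. This changes positions by at most $3\sqrt3/40<0.13$.

Let $V$ be the finite set of quadratic curves with such coefficients that stay in the enlarged cube. Join two distinct curves by an edge if they are within $1/2$ of each other at a common value of $s$. On each step, the $m$ rounded curves form an independent set in this graph.

The $n$ independent sets determine the initial and final positions of the $m$ spacecraft, including which belong together. Indeed, at the junction of two steps, rounded curves of the same spacecraft are within $0.26$, while those of different spacecraft are at least $0.74$ apart. If $I$ is the number of independent sets of size $m$, at most $I^n(N-m)!$ permutations are attainable.

*Step 2: Large sets contain vertices of large degree.* Let $W\subset V$ have $xY$ elements, where $x\ge x_0=2\cdot41^9$. Put $\rho=(x/2)^{1/9}/41\ge1$. Call two curves *similar* if all their coefficients differ by at most $\rho$. Each curve is similar to at most $(41\rho)^9=x/2$ curves, including itself.

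At each $s$, the Cauchy–Schwarz inequality shows that at least $|W|^2/Y=x|W|$ ordered pairs share a cell. At least $x|W|/2$ of these pairs are dissimilar.

Suppose a pair shares a cell on a set of parameters of measure $\mu>0$. That set contains three points at mutual distances at least $\mu/3$. Lagrange interpolation at these points bounds all coefficients of the difference of the curves by $C\mu^{-2}$. For a dissimilar pair it follows that $\mu\le C\rho^{-1/2}$.

Integrating over $s$ gives at least $c\rho^{1/2}x|W|$ ordered adjacent pairs. Thus the graph induced on $W$ has a vertex of degree at least $cx^{19/18}$.

*Step 3: Counting independent sets.* We use the method of [15]. Given an independent set of size $m$, begin with $W=V$. Select a vertex of maximum degree in $W$, breaking ties by a fixed order. If it belongs to the independent set, record it and delete it together with its neighbors. Otherwise delete only that vertex. Repeat until $|W|<2^{k_0}Y$, where $k_0$ is chosen below with $2^{k_0}\ge x_0$.

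Stage $k$ consists of the iterations that begin with $2^kY\le|W|<2^{k+1}Y$. By Step 2, it records at most $f_k=C2^{-k/18}Y$ vertices. These come from a set of fewer than $2^{k+1}Y$ vertices, which is determined by the records of the earlier stages.

A set with at most $A$ elements has at most $(eA/f)^f$ subsets of size at most $f$, for $0<f\le A$. For $k$ above an absolute constant, the record of stage $k$ therefore has at most $\exp(Ck2^{-k/18}Y)$ possible values. We can choose $k_0$ above that constant, with $x_0\le2^{k_0}\le(2Y/N)^C$, so that the product of these bounds over $k\ge k_0$ is at most $e^N$.

The unrecorded members of the independent set lie in the final $W$, which the records determine. Hence

$$I\le e^N\big(e2^{k_0}Y/N\big)^N\le(2KS)^{CN}.$$

If every permutation is attainable with at most $n$ steps, then

$$(2KS)^{CNn}\ge\frac{N!}{(N-m)!}\ge\sqrt{N!}\ge N^{N/4}.$$

Taking logarithms proves the theorem. ■

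**Remark 4** Without a thrust limit, Theorem 1 gives $J_1\le4K_\delta T^{1/l-2}\|d\|_p$. Theorem 2 then shows that the worst-case ratio between the best $n$-step cost and $J_1$ is at least $N^{c/n}/C_\delta$. For fixed $\delta$, order $\log N$ steps are thus necessary and sufficient for a bounded ratio. ◇

### B. Transfers Between Thrust-Free Formations in LEO

Near a circular orbit of rate $\omega$, the linearized dynamics are

$$\ddot r_i=A_1r_i+A_2\dot r_i+u_i,\qquad A_1=\operatorname{diag}(3\omega^2,0,-\omega^2),\qquad A_2=\begin{bmatrix}0&2\omega&0\\-2\omega&0&0\\0&0&0\end{bmatrix}.\tag{14}$$

Let $F(t)$ be a $3\times3$ matrix whose columns solve (14) without thrust. Suppose that $\|F(t)y\|\ge\|y\|$ for all $y$ and all $t\in[0,T]$. Each fixed configuration $y$ describes a thrust-free formation $r_i(t)=F(t)y_i$.

One example, valid for every $T$, is

$$F(t)y=(1+\sqrt2)\,(\xi,\ 2\zeta+y_3,\ \zeta),$$

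$$\xi=y_1\cos\omega t+y_2\sin\omega t,\qquad \zeta=-y_1\sin\omega t+y_2\cos\omega t.$$

These are passively safe relative ellipses of the kind used in eccentricity/inclination vector separation [16].

Define

$$G=2\dot F-A_2F,\qquad f=\max_t\|F(t)\|,\qquad g=T\max_t\|G(t)\|,\qquad \kappa=(f+g)(1+ge^g),$$

where the matrix norms are operator norms.

**Corollary 1** *Let $a$ and $b$ be $(1+\delta)R$-separated, and let $n\ge n_\delta\log N$. Suppose a control $u$ bounded by $U$ takes each spacecraft under (14) from the state $(F(0)a_i,\dot F(0)a_i)$ to the state $(F(T)b_i,\dot F(T)b_i)$. Run Algorithm 1 for $a$ and $b$ with thrust bound $K_\delta(1+ge^g)U$, and call its trajectories $y_i$. Then $r_i=Fy_i$ performs the same transfer without collisions, with thrust at most $\kappa K_\delta U$ and cost at most $\kappa K_\delta J(u)$.* ◇

**Proof:** The substitution $r_i=Fy_i$ turns the boundary conditions into rest-to-rest conditions for $y_i$, and turns (14) into

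$$u_i=F\ddot y_i+G\dot y_i.$$

Since $\dot y_i(0)=0$, we have $\|\dot y_i\|_{L^l}\le T\|\ddot y_i\|_{L^l}$. Therefore

$$\|u_i\|_{L^l}\le(f+g)\|\ddot y_i\|_{L^l}.\tag{15}$$

Conversely, $\|\ddot y_i\|\le\|u_i\|+(g/T)\|\dot y_i\|$. Grönwall's inequality gives $\|\dot y_i(t)\|\le e^g\|u_i\|_{L^1}$, and so

$$\|\ddot y_i\|_{L^l}\le(1+ge^g)\|u_i\|_{L^l}.\tag{16}$$

Both bounds hold for every $l\in[1,\infty]$. Apply (16) to the given control, then Theorem 1, and then (15) to the output of the algorithm. Collision avoidance follows from $\|r_{ij}\|\ge\|y_{ij}\|\ge R$. ■

In this corollary it is $\ddot y_i$, rather than the physical thrust, that is constant on each step. The proof also allows continuous time-varying matrices $A_1$ and $A_2$, so it applies to elliptical orbits whenever such a matrix $F$ is given.

## V. Conclusions

For rest-to-rest reconfiguration in deep space with a fixed positive boundary clearance, separating planes can be chosen so that one convex program approximates the nonconvex problem in both thrust and cost. The factor is independent of the number of spacecraft and tends to one as the clearance grows. Order $\log N$ time steps suffice, and that order is necessary in the worst case.

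Several questions remain. The constants and the exponent $1/18$ have not been optimized, and the algorithm has not been tested numerically. The cost guarantee does not cover zero clearance, arbitrary boundary velocities or additional state constraints. In LEO we obtain a constant factor within a thrust-free family, but not a factor tending to one as the clearance grows.
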